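# A counting proof of the oracle inequality for online piecewise constant mean-approximation

Claude

*Autonomous unpublished manuscript*

## Abstract

Maillard and Carpentier [2012] state that their algorithm OAHPA-pcma, which allocates samples among the cells of a histogram, competes with the oracle allocation. We give a short proof of their inequality from Hoeffding's inequality, Markov's inequality and a count of the rounds. One correction is unavoidable: the statement as printed is false, because a cell whose first samples coincide may never be sampled again. Once 1 is added under the square root in the index, we prove the inequality for all Hölder functions and bounded observations, with the original parameters and no factor $\log n$. We also prove it for the unmodified algorithm when the noise has bounded densities and the accuracy parameter is small, and we determine how the constant must depend on that parameter.

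## 1 Setting and previous work

We work in the setting of Maillard and Carpentier [2012], cited below as [MC].

**Observed process.** A query at $x\in[0,1]^d$ returns an independent observation $Y(x)\in[0,1]$ with mean $f(x)$ and variance $\sigma^2(x)$. The function $f$ is $(L,\alpha)$-Hölder. The budget is $n$, and $r_n=n^{-2\alpha/(2\alpha+d)}$ denotes the minimax rate.

**Partition.** The domain is cut into $P$ equal cubic cells $\mathcal R_p$, and each cell into $K$ equal cubic sub-cells $\mathcal R_{p,k}$. Given $\epsilon>0$ and the numerical constant $A>0$ of the algorithm, [MC] take

$$P=n^{\frac d{2\alpha+d}}\epsilon^{2+\frac d{2\alpha}},\qquad K=C^{\frac{2d}{4\alpha+d}}\epsilon^{-2-\frac d\alpha},\qquad C=\frac{8L^2\alpha}{Ad^{1-\alpha}}.\tag{1}$$

The estimators require $K\ge2$. We round $P$ and $K$ up to $d$-th powers of integers.

**Pseudo-loss.** For $X$ uniform on $\mathcal R_p$, let $v_p=\mathbb V[f(X)]$ and $c_p=v_p+\mathbb E[\sigma^2(X)]$. A strategy $\mathcal A$ that ends with $T_p$ samples in cell $p$ has pseudo-loss

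$$\mathcal L_n(\mathcal A)=\max_{p\le P}\Big(v_p+\frac{c_p}{T_p}\Big).$$

The oracle allocation $(T_p^*)$ minimizes this quantity subject to $\sum_pT_p^*=n$. Its loss is $\mathcal L_n^*$, and its distortion is $\gamma=\max_pT_p^*/\min_pT_p^*$, which we assume finite. Theorem 1 of [MC] asserts that, with probability at least $1-\delta$, OAHPA-pcma satisfies

$$\mathcal L_n(\mathcal A)\le\Big(1+\epsilon\gamma C'\sqrt{\log(1/\delta)}\Big)\mathcal L_n^*+o(r_n),\tag{2}$$

with $C'$ independent of $n$.

**Previous work**

The problem with finitely many arms was studied by Antos et al. [2010] and Carpentier et al. [2011], and more recently by Aznag et al. [2025] and Wei et al. [2025]. The first two papers guard against small empirical variances, by forced sampling and by an additive confidence term respectively. Our correction is a safeguard of the second kind.

The only argument for (2) that we know of is that of [MC]. It aims to show that the index bounds the local loss from above, in all cells and at all times. This takes a proposition and eight lemmas, mostly on moment generating functions and empirical Bernstein bounds. Its last step replaces $\log(4nP/\delta)$ by $\log(1/\delta)$ without justification, and uses a lower bound of order $r_n$ on $\mathcal L_n^*$.

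We never estimate the local loss. With the parameters (1), the leading term of the index is its exploration bonus, which is proportional to an empirical standard deviation divided by a sample size. This is the form of the MC-UCB index of Carpentier and Munos [2011, 2012]. From that line of work we borrow the idea of comparing all indices at one round and summing over the arms. Counting the sample sizes at which an estimate is bad is a standard bandit technique (see Auer et al. [2002]).

**Outline.** Section 2 bounds the oracle loss from below. Section 3 presents the estimators and the algorithm, and Section 4 states and discusses the results. The whole proof of the main theorem is in Appendices A and B. Appendices C and D treat the unmodified algorithm and the counterexamples.

## 2 The pseudo-loss and the oracle allocation

As in [MC], $\epsilon$ and $\delta\in(0,1)$ are fixed, so $K$ is a constant, and $n\to\infty$. Unless stated otherwise, $o(\cdot)$ and $O(\cdot)$ denote deterministic quantities that depend only on $n$ and on $d,\alpha,L,A,\epsilon,\delta$. In particular they are uniform over cells, functions and noise laws.

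Let $N=n/P$ be the average budget per cell. By (1) and the Hölder condition,

$$\frac1N=(1+o(1))\,\epsilon^{2+\frac d{2\alpha}}r_n,\qquad P\asymp N^{\frac d{2\alpha}},\qquad v_p\le L^2d^\alpha P^{-\frac{2\alpha}d}=O(1/N).\tag{3}$$

Let $s_p\le1/4$ be the variance of an observation at a uniform point of $\mathcal R_{p,k}$, averaged over $k$. Put $w_p=\sqrt{s_p}$ and $\bar w=\frac1P\sum_pw_p\le1/2$. The law of total variance gives

$$s_p\le c_p\le s_p+v_p.\tag{4}$$

The appendix of [MC] defines the pseudo-loss with $s_p$ in place of $c_p$. We use only (4), so our results cover both definitions.

**Lemma 1** *For every $p$, we have $v_p\le\mathcal L_n^*$ and $s_p/N\le\gamma\mathcal L_n^*$.*

*Proof:* Since $\min_qT_q^*\le N$, we have $T_p^*\le\gamma N$. Hence $\mathcal L_n^*\ge v_p+s_p/(\gamma N)$. □

## 3 The online allocation algorithm

### 3.1 Assumptions

The main theorem uses only that $Y(x)\in[0,1]$ and that $f$ is Hölder. Section 3.1 of [MC] also imposes two sub-Gaussian conditions on the noise and a Hölder condition on $\sigma^2$. We do not need these, although our counterexamples satisfy them.

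### 3.2 Empirical estimates on each cell

Draw in advance independent observations $Y_{p,k,1},Y_{p,k,2},\dots$ at uniform points of each sub-cell. The algorithm reads them in order. For $m\ge2$, let $\hat f_{p,k}(m)$ and $\hat\sigma^2_{p,k}(m)$ be the empirical mean and the unbiased empirical variance of the first $m$ of them. The empirical variances between and within the sub-cells of cell $p$ are

$$S_p(m)=\frac1{K-1}\sum_{k=1}^K\Big(\hat f_{p,k}(m)-\frac1K\sum_{k'=1}^K\hat f_{p,k'}(m)\Big)^2,\qquad\hat s_p(m)=\frac1K\sum_{k=1}^K\hat\sigma^2_{p,k}(m).$$

Set $\ell=\log(4nP/\delta)\asymp\log N$ and $\kappa=(K-1)/(K\ell)$. The next lemma, proved in Appendix A, is the only probabilistic step in the main proof.

**Lemma 2** *There is an event $\xi$ of probability $1-o(1)$ on which:*

*(i) $|\hat s_p(m)-s_p|\le\kappa$ for all $p$ and all $m\ge\sqrt N$;*

*(ii) at most $n\ell^{-1/8}$ pairs $(p,m)$ satisfy $S_p(m)>\ell^{1/4}/N$.*

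### 3.3 OAHPA-pcma and its correction

Let $\eta\in\{0,1\}$. When cell $p$ holds $m$ samples in each sub-cell, its index is

$$B_p(m)=S_p(m)-\frac{K-1}{Km}\,\hat s_p(m)+\frac Am\sqrt{\frac{\eta+\ell\,\hat V_p(m)}{K-1}}+b,$$

where $\hat V_p(m)=\frac K{K-1}\hat s_p(m)$ and $b=2L^2d^\alpha(KP)^{-2\alpha/d}$. The first two terms form the estimator $\hat{\mathbf Q}_{p,t}$ of [MC], with $T_{p,t}=Km$.

> **Algorithm $\mathcal A_\eta$**
>
> 1. Take $K$ samples in every sub-cell.
> 2. For $\lceil n/K\rceil-KP$ rounds, select a cell of largest index and take one new sample in each of its sub-cells.

Thus $\mathcal A_0$ is exactly OAHPA-pcma, and $\mathcal A_1$ is the corrected algorithm.

Put $a=AK^{3/2}\sqrt\ell/(K-1)$, which tends to infinity. The third term of the index equals $a\sqrt{\hat s_p(m)+\eta\kappa}/(Km)$. Maximizing $B_p$ is the same as maximizing $J_p=(B_p-b)/a$. Since $S_p\ge0$ and $0\le\hat s_p\le\sqrt{\hat s_p}$,

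$$\Big(1-\frac Ka\Big)\frac{\sqrt{\hat s_p(m)+\eta\kappa}}{Km}\ \le\ J_p(m)\ \le\ \frac{S_p(m)}a+\frac{\sqrt{\hat s_p(m)+\kappa}}{Km}.\tag{5}$$

## 4 Performance of the allocation and discussion

**Theorem 1 (Main result)** *With the parameters (1), with probability at least $1-\delta$,*

$$\mathcal L_n(\mathcal A_1)\le\mathcal L_n^*+\min\Big\{\gamma\mathcal L_n^*,\ \tfrac14\epsilon^{2+\frac d{2\alpha}}r_n\Big\}+o(r_n).\tag{6}$$

*In particular, $\mathcal A_1$ satisfies (2):*

*(a) for every instance, with $C'=1/\big(\epsilon\sqrt{\log(1/\delta)}\big)$;*

*(b) with $C'=C^{d/(4\alpha+d)}/(3c)$, whenever $\mathcal L_n^*\ge c\,r_n$ and $\delta\le1/2$.*

**Comparison with the original bound.** Part (a) gives a constant that depends neither on $n$ nor on the instance. Part (b) gives one that involves neither $\epsilon$ nor $\delta$, under the lower bound on $\mathcal L_n^*$ used in the last step of [MC]. In that case (6) is stronger than (2): the leading factor is $1+\epsilon^{2+d/(2\alpha)}/(4c)$, and the distortion $\gamma$ does not appear.

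**The original statement needs correcting.** The next two results are proved in Appendix D. Both use instances that satisfy all the assumptions of [MC].

**Proposition 1** *Let $Y(x)$ be Bernoulli$(1/2)$ for every $x$. Then $\gamma=1$ and $\mathcal L_n^*\to0$, but $\mathcal L_n(\mathcal A_0)\ge1/(4K^2)$ with probability tending to 1. Hence (2) fails for $\mathcal A_0$, for every $C'$ independent of $n$.*

**Proposition 2** *There is an instance on which $\mathcal A_1$ satisfies (2) only if $C'\ge1/\big(31\epsilon\sqrt{\log(1/\delta)}\big)$. The same holds for $\mathcal A_0$ when $K(K-1)>2d/\alpha$.*

So the constant in (a) is optimal up to a numerical factor, and a constant free of $\epsilon$ requires some hypothesis such as that of (b).

**The unmodified algorithm.** When the noise level is bounded below, nearly constant initial samples are the only obstacle for $\mathcal A_0$. Let $W_p(m)=K(m-1)\hat s_p(m)$, and let

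$$F=\Big\{\min_pW_p(K)\le K^3/\sqrt N\Big\}.$$

This event is determined by the initialization.

**Theorem 2** *If $\inf_x\sigma^2(x)>0$, then $\mathcal A_0$ satisfies (6), and hence (a) and (b), with probability at least $1-\delta-\mathbb P(F)$. If the $Y(x)$ have densities bounded by a constant $D$ and $K(K-1)>2d/\alpha$, it does so with probability at least $1-\delta$. The remainder may depend on $\inf\sigma^2$ in the first case and on $D$ in the second.*

By (1), the condition on $K$ holds for all small enough $\epsilon$.

**Limitations.** Like (2), these results are asymptotic and concern the pseudo-loss. Our remainder is smaller than $r_n$ only by a power of $\log n$, and the argument needs $\log n$ to be large compared with $K$. It therefore says little about moderate budgets. Moreover, by (3), (4) and Lemma 1, the uniform allocation also satisfies (6). An inequality of the form (2) thus does not by itself show a gain from adaptive sampling.

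**Conclusion and future work.** The oracle inequality holds because no allocation can reduce the terms $v_p$, while the bonus alone keeps the remaining terms of order $P/n$. The proof also shows that the algorithm follows the standard deviations of the cells (see (10) below), whereas the oracle for a constant $f$ follows their variances. A leading factor of 1 on all instances would require a different index or different parameters.

## A Concentration

**Proof of Lemma 2** We use the inequality of Hoeffding [1963]: the average of $m$ independent $[0,1]$-valued variables differs from its mean by more than $t$ with probability at most $2e^{-2mt^2}$.

Let $\Delta_p(m)$ be the largest absolute error of the empirical first and second moments of $(Y_{p,k,i})_{i\le m}$, over $k\le K$. Then

$$\mathbb P\big(\Delta_p(m)>t\big)\le4Ke^{-2mt^2}.\tag{7}$$

(i) In each sub-cell, the biased empirical variance is within $3\Delta_p(m)$ of the true variance and within $1/m$ of the unbiased one. Thus $|\hat s_p(m)-s_p|\le3\Delta_p(m)+1/m$. For large $n$ we have $1/\sqrt N\le\kappa/4$. By (7) with $t=\kappa/4$, property (i) then fails with probability at most

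$$4KP\sum_{m\ge\sqrt N}e^{-m\kappa^2/8}.$$

This is $o(1)$, since $\kappa\asymp1/\log N$ and $P$ is polynomial in $N$.

(ii) Let $f_{p,k}$ and $f_p$ be the averages of $f$ on $\mathcal R_{p,k}$ and $\mathcal R_p$. Since $\frac1K\sum_k(f_{p,k}-f_p)^2\le v_p$,

$$S_p(m)\le\frac1{K-1}\sum_k\big(\hat f_{p,k}(m)-f_p\big)^2\le4\Delta_p(m)^2+4v_p.$$

By (3), for large $n$, the inequality $S_p(m)>\ell^{1/4}/N$ therefore forces $\Delta_p(m)^2>\ell^{1/4}/(8N)$. Using (7) and $\sum_{m\ge1}e^{-2mt^2}\le1/(2t^2)$, the expected number of such pairs is at most $16Kn\ell^{-1/4}$. By Markov's inequality, (ii) fails with probability at most $16K\ell^{-1/8}=o(1)$. □

## B Performance analysis

**Proof of Theorem 1** The pseudo-loss of the algorithm is at most 1, so finitely many values of $n$ can be absorbed in $o(r_n)$. We take $n$ large, so that in particular $\mathbb P(\xi)\ge1-\delta$, and we work on $\xi$.

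**Step 1. Some round selects a small index.** Let $\lambda$ be the smallest value of $J$ selected during the run. Each round selects a pair $(p,m)$, made of a cell and its current number of samples per sub-cell. No pair is selected twice.

Discard the rounds with $m<\sqrt N$ or $S_p(m)>\ell^{1/4}/N$. By Lemma 2(ii), there are at most $P\sqrt N+n\ell^{-1/8}=o(n)$ of them. Let $n_p$ be the number of remaining rounds that select cell $p$. Then $K\sum_pn_p\ge(1-o(1))n$.

If $n_p\ge1$, the last of these $n_p$ rounds has $m\ge n_p$ and $J_p(m)\ge\lambda$. The upper bound in (5) and Lemma 2(i) then give

$$Kn_p\Big(\lambda-\frac{\ell^{1/4}}{aN}\Big)\le w_p+\sqrt{2\kappa}.$$

This also holds when $n_p=0$. We sum over $p$. Since $\ell^{1/4}/a$ and $\kappa$ tend to 0,

$$\lambda\le\frac{\bar w+o(1)}N.\tag{8}$$

**Step 2. At that round, every cell is well sampled.** Let $m_p$ be the number of samples per sub-cell of cell $p$ at the start of a round that selects the value $\lambda$. The algorithm selects a largest index, so $J_p(m_p)\le\lambda$ for every $p$. By (8) and the lower bound in (5),

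$$\frac{\sqrt{\hat s_p(m_p)+\eta\kappa}}{Km_p}\le\frac{\bar w+o(1)}N\le\frac1N.\tag{9}$$

So far $\eta$ was arbitrary. For $\eta=1$, (9) gives $m_p\ge N\sqrt\kappa/K\ge\sqrt N$. Lemma 2(i) then yields $\hat s_p(m_p)+\kappa\ge w_p^2$. Since $T_p\ge Km_p$, we obtain from (9) that, for every $p$,

$$T_p\ge\sqrt N\qquad\text{and}\qquad\frac{w_p}{T_p}\le\frac{\bar w+o(1)}N.\tag{10}$$

**Step 3. Comparison with the oracle.** By (4), (3) and (10),

$$v_p+\frac{c_p}{T_p}\ \le\ v_p+\frac{w_p^2}{T_p}+\frac{v_p}{T_p}\ \le\ v_p+\frac{w_p\bar w}N+o(1/N).$$

Lemma 1 gives $v_p\le\mathcal L_n^*$ and

$$\frac{w_p\bar w}N\le\max_q\frac{s_q}N\le\min\Big\{\gamma\mathcal L_n^*,\frac1{4N}\Big\}.$$

Together with (3), this proves (6).

Part (a) is the first term of the minimum. For (b), the inequality $K\ge1$ in (1) gives $\epsilon^{1+d/(2\alpha)}\le C^{d/(4\alpha+d)}$. The second term of the minimum is therefore at most $\epsilon\,C^{d/(4\alpha+d)}\mathcal L_n^*/(4c)$. The claim follows because $\gamma\sqrt{\log(1/\delta)}\ge\sqrt{\log2}>3/4$. □

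## C The unmodified algorithm

We first note that

$$W_p(m)=\sum_{k=1}^K\min_{y\in\mathbb R}\sum_{i\le m}(Y_{p,k,i}-y)^2$$

is nondecreasing in $m$.

**Proof of Theorem 2** On $\xi$, inequality (9) holds with $\eta=0$, so $\hat s_p(m_p)\le(Km_p/N)^2$. If $m_p<\sqrt N$ for some $p$, then

$$W_p(K)\le W_p(m_p)\le\frac{K^3m_p^3}{N^2}\le\frac{K^3}{\sqrt N},$$

and $F$ occurs. On $\xi\setminus F$, we thus have $m_p\ge\sqrt N$ for all $p$. Since $s_p\ge\inf\sigma^2>0$, Lemma 2(i) gives $\hat s_p(m_p)\ge(1-o(1))w_p^2$. Then (9) implies (10), and Step 3 applies unchanged. This proves the first claim.

Now suppose that the densities are bounded by $D$. Then $|Y(x)-f(x)|\ge1/(4D)$ with probability at least $1/2$, so $\inf\sigma^2\ge1/(32D^2)$.

Put $z=K^3/\sqrt N$. If $W_p(K)\le z$, then in each sub-cell of cell $p$ the last $K-1$ initial samples lie within $\sqrt{2z}$ of the first. Conditioning on the first samples and using (3),

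$$\mathbb P(F)\le P\big(2D\sqrt{2z}\big)^{K(K-1)}=O\Big(N^{\frac d{2\alpha}-\frac{K(K-1)}4}\Big)=o(1).$$

Hence $\mathbb P(\xi\setminus F)\ge1-\delta$ for large $n$. □

## D Counterexamples

In both examples $f\equiv1/2$, the function $\sigma^2$ is Lipschitz, and the noise $Z=Y(x)-1/2$ is either symmetric on two points or uniform. The inequalities $\cosh u\le e^{u^2/2}$ and $\sinh(u)/u\le e^{u^2/6}$ give $\mathbb Ee^{tZ}\le e^{t^2\sigma^2(x)/2}$ for all real $t$. This is the first noise condition of [MC].

For $g\ge0$ and an independent standard Gaussian variable $G$, it follows that

$$\mathbb Ee^{tZ+gZ^2}=\mathbb Ee^{(t+\sqrt{2g}\,G)Z}\le\mathbb Ee^{\sigma^2(x)(t+\sqrt{2g}\,G)^2/2}.$$

The right-hand side is the value of the left-hand side for Gaussian noise of the same variance. This is their second condition.

**Proof of Proposition 1** Here $v_p=0$ and $c_p=1/4$, so $\gamma=1$ and $\mathcal L_n^*=1/(4N)$.

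A given cell has all its $K^2$ initial samples equal with a positive probability that does not depend on $n$. The same is true of the event $\hat s_p(K)>0$. The cells are independent and $P\to\infty$. So, with probability tending to 1, there is a cell $p$ of the first kind and a cell $q$ of the second.

For $\eta=0$ we have $J_p(K)=0$. Since $W_q$ is nondecreasing, $\hat s_q(m)>0$ for every $m\ge K$. As soon as $a>K$, (5) gives $J_q(m)>0$ for all such $m$. Cell $p$ is therefore never selected, and its loss remains $1/(4K^2)$. □

This also locates an error in [MC]. In cell $p$, the estimate of the loss is 0 and the confidence width is $b\to0$, while the loss is $1/(4K^2)$. This contradicts Lemma 2 in their Section 3.2.

**Proof of Proposition 2** Let $\sigma(x)=(1+x_1)/8$, and let $Y(x)$ be uniform on

$$\big[\tfrac12-\sqrt3\,\sigma(x),\ \tfrac12+\sqrt3\,\sigma(x)\big]\subset[0,1].$$

Then $v_p=0$ and $T_p^*$ is proportional to $s_p$. Hence $\gamma\to4$ and $\mathcal L_n^*=\sum_ps_p/n\asymp r_n$. For either algorithm in the statement, (10) holds with probability tending to 1.

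Let $H$ be the set of cells whose centre has $x_1>1/2$. Riemann sums give

$$\frac{\sum_{p\notin H}w_p}{\sum_pw_p}\to\frac5{12},\qquad\frac{\sum_{p\in H}s_p}{\sum_ps_p}\to\frac{37}{56}.$$

By (10), the cells outside $H$ receive at least $(5/12-o(1))n$ samples. Those in $H$ thus receive at most $(7/12+o(1))n$, and

$$\mathcal L_n(\mathcal A_\eta)\ge\frac{\sum_{p\in H}s_p}{\sum_{p\in H}T_p}\ge\Big(\frac{111}{98}-o(1)\Big)\mathcal L_n^*.$$

So (2) requires $4\epsilon C'\sqrt{\log(1/\delta)}\ge13/98$. The claim follows from $13/392>1/31$. □
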